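\documentclass[onecolumn,pre,aps,notitlepage]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\bfc}{\mathsf{b}}
\DeclareMathOperator{\Sat}{Sat}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\parity}{par}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{A universality result for bipartite graph ensembles\\ with fixed degrees and one motif count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Null models for bipartite networks usually fix the degree sequences, and one would like them to fix the number of butterflies (4-cycles) as well. Preti, De Francisci Morales, and Riondato showed that edge swaps of bounded size cannot connect all such ensembles, and asked whether the size needed for a given ensemble can be computed. We show that these ensembles are \emph{universal}. From any Boolean circuit one can compute, in polynomial time, degree sequences and a butterfly count whose realizations correspond, up to isomorphism, exactly to the satisfying assignments. All assignments are equally likely, and swap distance is proportional to Hamming distance up to a factor of two. The same holds for the number of (not necessarily induced) copies of any fixed connected motif other than a double star. For each such motif, the smallest connecting swap size is PSPACE-hard to approximate within some fixed power of the number of nodes. Moreover, in the worst case, Markov chains with swaps of that size need stretched-exponential time to mix, and $p$-values are NP-hard to approximate. The difficulty remains when the degrees are exact and the motif count is only a soft constraint: if $\mathrm{NP}\ne\mathrm{RP}$, these soft ensembles can be sampled in polynomial time, for all degrees and weights, if and only if the motif is a double star. Uniform sampling with an exact count of double stars remains open.
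\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A property of an observed network is judged significant when it is rare in a null model, that is, in an ensemble of graphs that share selected characteristics with the observation. In practice one can only use null models that one can sample. The degree sequence is the standard characteristic to retain~\cite{fosdick}, and a basic question is how much local structure can be retained in addition.

We study this question for bipartite graphs $G\doteq(L,R,E)$, with $E\subseteq L\times R$ and $N\doteq|L|+|R|$ labeled nodes. We write $d_v$ for the degree of $v$ and $\dd$ for the pair of left and right degree sequences. A graph with degree sequences $\dd$ is a \emph{realization} of $\dd$. All maps between bipartite graphs, including isomorphisms, send left nodes to left nodes and right nodes to right nodes.

\begin{definition}[Motif]
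A \emph{motif} is a connected bipartite graph $H$ with at least one edge. Its \emph{count} $\#H(G)$ is the number of subgraphs of $G$, not necessarily induced, that are isomorphic to $H$. A motif is a \emph{double star} if it is a tree with an edge that meets all other edges.
\end{definition}

Stars are double stars, and so is the \emph{caterpillar}, the path with three edges. The smallest motif that is not a double star is the \emph{butterfly} $K_{2,2}$, whose count we denote by $\bfc(G)$. A tree of diameter at most three is a double star, and a cycle of length at least six contains a path with four edges. This gives the following.

\begin{fact}\label{fact:ds}
A motif that is not a double star contains a butterfly or a path with four edges.
\end{fact}

A motif count can be imposed exactly, or on average through a weight.

\begin{definition}[Ensembles]
The \emph{micro-canonical ensemble} $\G_H(\dd,h)$ is the set of realizations $G$ of $\dd$ with $\#H(G)=h$, with the uniform distribution. For a \emph{weight} $z>0$, the \emph{soft ensemble} $\pi_{H,\dd,z}$ gives each realization $G$ of $\dd$ a probability proportional to $z^{\#H(G)}$.
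\end{definition}

The degrees are exact in both cases. The ensemble \emph{of an observed network} is the micro-canonical ensemble that contains it. Markov Chain Monte Carlo (MCMC) algorithms start from the observed network and explore its ensemble by rewiring edges.

\begin{definition}[Swap]
A \emph{swap of size $q$} replaces $q$ edges of a bipartite graph by $q$ non-edges and preserves all degrees. For a non-empty ensemble $\G$, let $q^*_\G$ be the least $q$ such that any two graphs of $\G$ are joined by a sequence of swaps of size at most $q$ that stays inside $\G$.
\end{definition}

These are the $q$-BSOs of Ref.~\cite{preti}. Two realizations $G=(L,R,E)$ and $G'=(L,R,E')$ of $\dd$ differ by a single swap of size $\dist(G,G')\doteq|E\setminus E'|$.

Tabourier, Roth, and Cointet~\cite{tabourier} proposed using larger swaps to handle richer constraints, and Nishimura~\cite{nishimura} found ensembles with a fixed number of triangles that small swaps fail to connect. Our starting point is the theorem of Preti, De Francisci Morales, and Riondato~\cite{preti} that $q^*_\G$ is unbounded over butterfly ensembles. That theorem concerns one family of algorithms, and its authors list several possible ways around it. One could compute $q^*_\G$ for the ensemble at hand and use swaps of that size, sample directly without a Markov chain, or soften the constraints. They also expect larger motifs to be at least as difficult as butterflies.

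We address these questions by determining how complicated the ensembles can be. For every motif other than a double star, they can reproduce the solution set of an arbitrary Boolean circuit, together with its uniform distribution and its geometry.

The closest precedent is the universality theorem of De Loera and Onn~\cite{deloera1,deloera2} for three-way contingency tables, where the instance is encoded in whole arrays of margins. We have only the row and column sums of a $0$--$1$ matrix and \emph{one} further number. For graphs, realization is known to be NP-hard when second-order degrees are prescribed at every node, as Erd\H{o}s and Mikl\'os~\cite{erdos} showed by a reduction from bin filling. It is also NP-hard when a joint degree matrix and a number of triangles are prescribed~\cite{devanny}. Bannister, Devanny, and Eppstein~\cite{bannister} proved that sampling exponential random graph models is hard for suitably chosen features.

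\section{Universality of the state space}\label{sec:main}

For a Boolean circuit $\varphi$, let $|\varphi|$ be its size (counting the inputs) and $\Sat(\varphi)$ the set of inputs it accepts. We write $|x-x'|$ for Hamming distance. The main theorem is proved in Appendices~\ref{app:proofs} and~\ref{app:gen}.

\begin{theorem}\label{thm:main}
Fix a motif $H$ that is not a double star, an integer $r$, and a rational weight $z$, with $z>1$ if $H$ contains a butterfly and $0<z<1$ otherwise. There is a polynomial-time algorithm that maps any circuit $\varphi$ to degree sequences $\dd$, a count $h$, and an integer $\Lambda\ge1$ such that $\G\doteq\G_H(\dd,h)$ has the following properties.
\begin{enumerate}
\item The isomorphism classes of $\G$ are sets $\G_x$ of equal size, one for each $x\in\Sat(\varphi)$. A graph in $\G_x$ can be computed from $x$ in polynomial time. For each input $i$, the algorithm names two nodes whose number of common neighbors takes one value on the classes with $x_i=0$, and one larger value on those with $x_i=1$.
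\item Each class $\G_x$ is connected by swaps of size at most $\Lambda$. For all $x,x'\in\Sat(\varphi)$ and $G\in\G_x$,
\[
\Lambda\,|x-x'|\;\le\;\min_{G'\in\G_{x'}}\dist(G,G')\;\le\;2\Lambda\,|x-x'| .
\]
\item All graphs in $\G$ have the same count of every motif with at most $r$ nodes.
\item If $\Sat(\varphi)\neq\emptyset$, the soft ensemble $\pi_{H,\dd,z}$ is within total variation distance $2^{-|\varphi|}$ of the uniform distribution on $\G$.
\end{enumerate}
If $H$ is the butterfly, all left degrees equal $3$.
\end{theorem}

By property~3, the conclusion persists when the counts of finitely many other motifs are fixed along with that of $H$.

The proof has three parts. First, we make the butterfly count express a bin-packing problem. A bin is represented by three right nodes of very large degree, two of which, the \emph{ports}, have some degree to spare. An item of size $s$, called a \emph{token}, is a right node of degree $s$. A unit of the token is placed in a bin by a left node adjacent to the token and to both ports. Splitting a token loses butterflies. For example, a token of size $4$ lies in $2\binom42=12$ butterflies when placed in one bin, but in only $4$ when split evenly between two. We choose the degrees so that a certain butterfly count is attained exactly when all bins are filled and no token is split.

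Second, we pass from butterflies to $H$ by adding many nodes that are adjacent to the whole opposite side. Among the terms of $\#H$ that the degrees do not determine, the dominant one is then a non-zero multiple of the butterfly count.

Third, the smaller terms of $\#H$ must take the \emph{same} value on all solutions, and we must compute this value without knowing a solution. We encode the circuit several times, with the copies indexed by the vertices of a cube and the odd copies complemented. The dependence of every small motif count on the solution then cancels exactly.

The next three theorems follow from Theorem~\ref{thm:main} and are proved in Appendix~\ref{app:cons}. The first answers the question of Ref.~\cite{preti} about computing $q^*_\G$, and shows that knowing $q^*_\G$ would not be enough.

\begin{theorem}\label{thm:swap}
For every motif $H$ that is not a double star there is $c>0$ such that:
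\begin{enumerate}
\item Given an observed network with ensemble $\G$ and an integer $q$, deciding whether $q^*_\G\le q$ is PSPACE-complete. Approximating $q^*_\G$ within a factor $N^c$ is PSPACE-hard.
\item There are ensembles $\G$, with $N$ arbitrarily large, on which every Markov chain whose steps are swaps of size at most $N^cq^*_\G$ has mixing time at least $2^{N^c}$.
\end{enumerate}
\end{theorem}

The mixing time is taken from the worst starting state, and the bound on it needs no complexity assumption. The second consequence applies to all algorithms, including those that avoid sampling.

\begin{theorem}\label{thm:pvalue}
For every motif $H$ that is not a double star there is $c>0$ such that the following holds. Given an observed network and two of its nodes, let $p$ be the probability, in its ensemble, that these nodes have at least the observed number of common neighbors. It is NP-hard to distinguish $p\le2^{-N^c}$ from $p=1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the ensemble of every observed network within a fixed total variation distance smaller than $1$.
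\end{theorem}

Finally, the exception for double stars is necessary unless $\mathrm{NP}=\mathrm{RP}$, and we obtain a classification of all motifs.

\begin{theorem}\label{thm:dich}
Assume $\mathrm{NP}\ne\mathrm{RP}$. For a motif $H$, the following are equivalent.
\begin{enumerate}
\item $H$ is a double star.
\item Given $\dd$ and $h$, one can decide in randomized polynomial time whether $\G_H(\dd,h)\ne\emptyset$.
\item Given realizable $\dd$ and rationals $z,\varepsilon>0$, one can sample $\pi_{H,\dd,z}$ within total variation distance $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.
\end{enumerate}
If $H$ is not a double star, the problem in statement~2 is NP-complete, and statement~3 fails already for each fixed weight allowed in Theorem~\ref{thm:main}.
\end{theorem}

\section{Discussion}\label{sec:disc}

Once the degrees are fixed, the count of a double star is a linear function of the edges, and matching algorithms can handle it. Every other motif count is expressive enough to encode arbitrary computation. The disconnected state spaces of Ref.~\cite{preti} are thus one sign of a more general obstacle, which larger swaps and direct sampling do not remove. Softening the motif constraint does not remove it either: rewarding each butterfly by a factor of $1.001$ already gives an ensemble that is hard to sample.

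These are worst-case results. Our ensembles have nodes of large degree, and their motif count is extremal for their degrees. They exclude algorithms with guarantees on all inputs, but leave room for algorithms that exploit the structure of particular networks. We also make no claim about fully canonical models, in which the degrees fluctuate too.

One case of the micro-canonical sampling problem is not settled here. For double stars that are not stars, such as the caterpillar, one can sample a soft ensemble and reject until the count is right. This is efficient whenever the prescribed count has inverse-polynomial probability under the chosen weight. We do not know whether every count can be handled. By Appendix~\ref{app:cons}, an almost uniform sampler for bipartite perfect matchings of a prescribed weight would suffice. It would also be interesting to understand butterfly ensembles in which one side has degrees at most $2$, as in the examples of Ref.~\cite{preti}, since our construction uses degree $3$.

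\appendix

\section{Proofs}\label{app:proofs}

Theorem~\ref{thm:main} rests on three lemmas, one for each part of the outline in Sec.~\ref{sec:main}.

A \emph{packing instance} consists of tokens with positive integer sizes $s_i$ and of $m\ge2$ bins with positive integer capacities $B_1,\dots,B_m$, where $\sum_is_i=\sum_jB_j\doteq D$. A \emph{packing} assigns each token to a bin so that every bin is filled exactly.

Set $K\doteq400mD$ and $K_j\doteq jK$. We associate with the instance the following degree sequences $\dd^0$.
\begin{itemize}
\item Token $i$ is a right node of degree $s_i$. The tokens form \emph{group} $0$.
\item Bin $j$ has three right nodes, which form group $j$: an \emph{anchor} of degree $K_j$ and two \emph{ports} of degree $K_j+B_j$.
\item There are $D+\sum_jK_j$ left nodes, all of degree $3$.
\end{itemize}
In a realization, a left node is \emph{$j$-full} if its neighbors are the three nodes of bin $j$, and \emph{$(i,j)$-loaded} if they are token $i$ and the two ports of bin $j$. All other left nodes are \emph{stray}. The sequences $\dd^0$ are always realizable: take $K_j$ $j$-full nodes for each $j$, and choose the numbers of loaded nodes from any non-negative integer table with margins $(s_i)$ and $(B_j)$. If, for some packing, there are $s_i$ $(i,j)$-loaded nodes whenever token $i$ is in bin $j$, we call such a realization a \emph{packing graph}.

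Let $c_{aa'}$ be the number of common neighbors of two right nodes, and let $\Phi(G)\doteq\sum c_{aa'}^2$, summed over unordered pairs. Since $\sum c_{aa'}=3|L|$, we have $2\bfc(G)=\Phi(G)-3|L|$. Define
\[
\Phi^*\doteq\sum_j\left[(K_j+B_j)^2+2K_j^2\right]+2\sum_is_i^2,
\qquad
b^*\doteq\frac{\Phi^*-3|L|}{2}.
\]
Then $b^*$ is an integer, and every packing graph has exactly $b^*$ butterflies.

\begin{lemma}\label{lem:core}
Suppose that all sizes and capacities are multiples of an integer $\lambda\ge1$. Let $G$ realize $\dd^0$ and let $\delta\doteq b^*-\bfc(G)$. If $\delta<\lambda^2$, then $G$ can be turned into a packing graph by changing the neighborhoods of at most $\delta/\lambda$ left nodes. In particular, every realization has $\delta\ge0$, with equality exactly for packing graphs.
\end{lemma}

\begin{proof}
Let $\sigma$ be the number of stray nodes, $K_j-\alpha_j$ the number of $j$-full nodes, and $\ell_{ij}$ the number of $(i,j)$-loaded nodes. Put $\beta_j\doteq B_j-\sum_i\ell_{ij}$. The degrees of the anchors, ports, and tokens give, respectively,
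\[
\alpha_j\ge0,\qquad \alpha_j+\beta_j\ge0,\qquad \sum_j\ell_{ij}\le s_i .
\]
The last inequality implies $\sum_j\beta_j\ge0$. Counting the left nodes, we get
\begin{equation}\label{eq:count}
\sum_j(\alpha_j+\beta_j)=\sigma,\qquad\text{hence}\qquad\sum_j\alpha_j\le\sigma .
\end{equation}

\emph{Step 1: there are few stray nodes.}
Let $\Delta_u$ be the difference between the largest and the smallest degree among the three neighbors of a left node $u$. The sum of $\min(d_a,d_{a'})$ over the three pairs of neighbors of $u$ equals the sum of their three degrees minus $\Delta_u$. Since $c_{aa'}^2\le c_{aa'}\min(d_a,d_{a'})$, summing over $u$ gives $\Phi(G)\le\sum_{a\in R}d_a^2-\sum_u\Delta_u$. Therefore
\[
\sum_u\Delta_u\le\sum_{a\in R}d_a^2-\Phi^*+2\delta
\le\sum_j(2K_jB_j+B_j^2)+2\lambda^2\le2mKD+3D^2 .
\]
For every $j\ge0$, the degrees in group $j$ lie in $[jK,jK+D]$. A left node with neighbors in two groups thus has $\Delta_u\ge K/2$, so there are at most $5mD$ such nodes. Any other stray node is adjacent only to tokens, and there are at most $D$ of those. Hence
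\begin{equation}\label{eq:rough}
\sigma\le6mD .
\end{equation}

\emph{Step 2: stray nodes reduce the overlaps inside the bins.}
For $j\ge1$, let $o_j$ and $n_j$ be the numbers of left nodes with exactly one and exactly two neighbors in group $j$. Adding the degrees in this group gives $2n_j+o_j=2B_j+3\alpha_j$. The sum of $c_{aa'}$ over the three pairs in the group is therefore
\begin{equation}\label{eq:eta}
3(K_j-\alpha_j)+n_j=3K_j+B_j-\eta_j,\qquad\text{where}\quad\eta_j\doteq\frac{3\alpha_j+o_j}{2}\ge0 .
\end{equation}
The number of left nodes with at most one neighbor in each of the groups $1,\dots,m$ is
\[
|L|-\sum_j(K_j-\alpha_j+n_j)=\sum_j(\eta_j-2\alpha_j).
\]
Every other stray node has exactly two neighbors in some bin. Either one of them is the anchor, which happens for at most $\sum_j\alpha_j$ nodes, or they are the ports and the third neighbor lies in another bin, which happens for at most $\sum_jo_j$ nodes. Thus
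\begin{equation}\label{eq:sigma}
\sigma\le\sum_j(\eta_j-\alpha_j+o_j)\le3\sum_j\eta_j .
\end{equation}

\emph{Step 3: expansion of $\Phi$.}
Write the vector $c=(c_{aa'})$ as $c^{(0)}+c^{(1)}+c^{(2)}$. The vector $c^{(0)}$ equals $K_j$ on the three pairs in bin $j$. The vector $c^{(1)}$ equals $B_j$ on the pair of ports of bin $j$, and $\ell_{ij}$ on the two pairs formed by token $i$ and a port of bin $j$. Both vanish elsewhere. The remainder $c^{(2)}$ is the contribution of the stray nodes, minus $\alpha_j+\beta_j$ on the pair of ports of bin $j$, minus $\alpha_j$ on the other two pairs of that bin. By~\eqref{eq:count}, $\|c^{(2)}\|_1\le3\sigma+\sigma+2\sigma=6\sigma$. The entries of $c^{(1)}$ are at most $D$, so~\eqref{eq:eta} gives
\begin{align*}
\Phi(G)&=\|c^{(0)}\|_2^2+2\langle c^{(0)},c-c^{(0)}\rangle+\|c^{(1)}+c^{(2)}\|_2^2\\
&\le\sum_j\left[3K_j^2+2K_j(B_j-\eta_j)+B_j^2\right]+2\sum_{i,j}\ell_{ij}^2+12D\sigma+36\sigma^2 .
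\end{align*}
Subtracting from $\Phi^*$, and using $K_j\ge K$ and~\eqref{eq:sigma}, we obtain
\begin{equation}\label{eq:deficit}
\delta\ge\sigma\left(\frac K3-6D-18\sigma\right)+\sum_i\Big(s_i^2-\sum_j\ell_{ij}^2\Big).
\end{equation}
By~\eqref{eq:rough}, the factor multiplying $\sigma$ is at least $D\ge\lambda$.

\emph{Step 4: rounding.}
Assign token $i$ to a bin $j(i)$ that maximizes $\ell_{ij}$. Put $\mu_i\doteq s_i-\ell_{i,j(i)}\ge0$ and $\mu\doteq\sum_i\mu_i$. Since $\sum_j\ell_{ij}^2\le s_i\ell_{i,j(i)}$, the $i$-th term of the sum in~\eqref{eq:deficit} is at least $s_i\mu_i\ge\lambda\mu_i$. Hence
\[
\sigma+\mu\le\delta/\lambda<\lambda .
\]
The total size assigned to bin $j$ is at most $\mu+\sum_i\ell_{ij}\le\mu+B_j+\alpha_j<B_j+\lambda$. It is a multiple of $\lambda$, so it is at most $B_j$. Total size equals total capacity, and so the assignment is a packing.

Keep the full nodes and the $(i,j(i))$-loaded nodes. No kind of kept node is more numerous than in a packing graph for this packing. At most $\sigma+\mu$ left nodes remain, and we use them to supply the missing full and loaded nodes.
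\end{proof}

We now pass from butterflies to other motifs. Let $\hom(F,G)$ and $\inj(F,G)$ be the numbers of homomorphisms and of injective homomorphisms from $F$ to $G$. Then $\inj(H,G)=\aut(H)\,\#H(G)$, where $\aut(H)$ is the number of automorphisms of $H$. We write $(n)_k\doteq n(n-1)\cdots(n-k+1)$.

Given integers $p_L,p_R\ge0$, let $G^+$ be obtained from $G$ by adding $p_L$ left nodes and $p_R$ right nodes, each adjacent to all nodes, old and new, on the opposite side. The degree of a new node determines its neighborhood. Hence $G\mapsto G^+$ is a bijection from the realizations of $\dd^0$ to those of the enlarged degree sequences, and it preserves $\dist$. For any bipartite graph $F$ with sides $L_F$ and $R_F$, classifying maps by the nodes that they send into $G$ gives
\begin{equation}\label{eq:expand}
\inj(F,G^+)=\sum_{U\subseteq L_F,\;V\subseteq R_F}(p_L)_{|L_F|-|U|}\,(p_R)_{|R_F|-|V|}\,\inj(F[U\cup V],G).
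\end{equation}

\begin{lemma}\label{lem:pad}
Let $H$ be a fixed motif that contains a butterfly, or a path with two left and three right nodes. From $\dd^0$ one can compute, in polynomial time, polynomially bounded integers $p_L$, $p_R$, $A$, $\kappa$, and $W\ge1$ such that every realization $G$ of $\dd^0$ satisfies
\[
\inj(H,G^+)=A+W\big(\kappa\,\bfc(G)+\theta(G)\big),\qquad0\le\theta(G)\le1 .
\]
Here $\kappa\ge4$ if $H$ contains a butterfly, and $\kappa\le-4$ otherwise. For the butterfly itself one can take $p_L=p_R=0$.
\end{lemma}

\begin{proof}
The last claim holds because $\inj(K_{2,2},G)=4\bfc(G)$. In general, let $\tau\doteq2$ if $H$ contains a butterfly and $\tau\doteq3$ otherwise, and consider~\eqref{eq:expand} with $F=H$. Since all left degrees of $G$ equal $3$, the quantities $\inj(H[U\cup V],G)$ with $|U|\le1$ are explicit functions of $|L|$ and $|R|$.

Let $|U|=2$ and $|V|\le\tau$. Suppose that $V$ has $\alpha$ nodes adjacent to both nodes of $U$, $\beta_1$ adjacent only to the first, $\beta_2$ only to the second, and $\gamma$ to neither. We may assume $\beta_2\le\beta_1$, so $\beta_2\le1$. The number of injective homomorphisms that send $U$ to a given ordered pair of left nodes with $c$ common neighbors is
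\[
(c)_\alpha\;g(c)\;(|R|-\alpha-\beta_1-\beta_2)_\gamma,
\qquad
g(c)=\begin{cases}(3-\alpha)_{\beta_1}&\text{if }\beta_2=0,\\
(3-\alpha)_{\beta_1}(3-\alpha)-\beta_1(c-\alpha)(2-\alpha)_{\beta_1-1}&\text{if }\beta_2=1.\end{cases}
\]
This is a polynomial in $c$ of degree at most $\alpha+\beta_2$. Over the ordered pairs of distinct left nodes,
\[
\sum1=(|L|)_2,\qquad\sum c=\sum_{a\in R}(d_a)_2,\qquad\sum(c)_2=4\bfc(G).
\]
So $\inj(H[U\cup V],G)$ is an explicit function of $\dd^0$ unless $\alpha+\beta_2\ge2$.

If $\tau=2$, the exception occurs only when $H[U\cup V]$ is a butterfly, and then the value is $4\bfc(G)$. If $\tau=3$, then $\alpha\le1$, and it occurs only when $\alpha=\beta_1=\beta_2=1$. In this case $H[U\cup V]$ is a path with four edges, the polynomial is $4c-(c)_2$, and the value is $4\sum_a(d_a)_2-4\bfc(G)$. In both cases at least one exceptional pair $(U,V)$ exists, because a four-edge path in a butterfly-free bipartite graph is induced. The terms of~\eqref{eq:expand} considered so far therefore add up to $A+W\kappa\,\bfc(G)$, with $A$ computable from $\dd^0$, with $\kappa$ as claimed, and with
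\[
W\doteq(p_L)_{|L_H|-2}\,(p_R)_{|R_H|-\tau}.
\]

It remains to bound the other terms. Let $v$ be the number of nodes of $H$. The number $M\doteq(2|L|+2|R|)^v$ bounds $\sum_{U,V}\inj(H[U\cup V],G)$. Choose $p_R\doteq v+M$ and $p_L\doteq v+Mp_R^{\,v}$. If $|U|=2$ and $|V|>\tau$, the coefficient in~\eqref{eq:expand} is at most $W/(p_R-v)=W/M$. If $|U|\ge3$, it is at most $Wp_R^{\,v}/(p_L-v)=W/M$. These terms thus add up to a number in $[0,W]$.
\end{proof}

The third lemma lists the properties of the packing instances built in Appendix~\ref{app:gen}. For $t\in\{0,1\}^k$, let $\parity(t)\doteq t_1\oplus\dots\oplus t_k$.

\begin{lemma}\label{lem:gen}
Fix $k\ge1$. From a circuit $\varphi$ one can compute, in polynomial time, a packing instance with polynomially bounded numbers, and positive integers $S$ and $w$, with the following properties.
\begin{enumerate}
\item[(P1)] All token sizes lie in $(S,4S/3)$. Each bin comes with six distinct integers in this interval, divided into two triples that each add up to its capacity. In every packing, the sizes placed in the bin form one of these triples. We say accordingly that the bin is in \emph{state} $0$ or $1$.
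\item[(P2)] There is a bijection $x\mapsto y(x)$ from $\Sat(\varphi)$ to the state vectors of packings, and a packing with state vector $y(x)$ can be computed from $x$ in polynomial time. For each input $i$ there is a designated token that lies in a designated bin exactly when $x_i=1$.
\item[(P3)] For $x,x'\in\Sat(\varphi)$ we have $w|x-x'|\le|y(x)-y(x')|\le\frac32w|x-x'|$.
\item[(P4)] The bins are indexed by the pairs $(j,t)\in\{1,\dots,J\}\times\{0,1\}^k$, for some $J$, and every packing has states $y_{j,t}=y_{j,0}\oplus\parity(t)$. For fixed $j$, the position of bin $(j,t)$ in the list of bins and the entries of its two triples are affine functions of $t\in\{0,1\}^k\subset\mathbb{R}^k$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Fact~\ref{fact:ds}, after exchanging the roles of the two sides if necessary, $H$ satisfies the hypothesis of Lemma~\ref{lem:pad}. We may assume that $H$ has at most $r$ nodes. Apply Lemma~\ref{lem:gen} with $k=r+1$. Multiply all sizes, capacities, triples, and $S$ by an integer $\lambda\ge2$, which preserves (P1)--(P4). We choose $\lambda$, polynomial in $|\varphi|$, at the end of the proof. Let $\dd^0$ be the associated degree sequences, on node sets $L$ and $R$, and let $\dd$ be their enlargement according to Lemma~\ref{lem:pad}.

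\emph{All packing graphs have the same motif counts.}
For a bin $(j,t)$ and a state $\epsilon$, let $C^\epsilon_{j,t}$ be the graph formed by the three nodes of the bin, its full nodes, three tokens with the sizes of state $\epsilon$, and their loaded nodes. It arises from a fixed graph with four left and six right nodes by replicating the left nodes. By (P4), the four multiplicities are affine in $t$. If $F$ has at most $r$ nodes, then $\hom(F,C^\epsilon_{j,t})$ is a sum of products of at most $r$ multiplicities. It is thus a polynomial $P^\epsilon_j(t)$ of degree less than $k$. Each of its monomials misses some coordinate of $t$, so
\begin{equation}\label{eq:prouhet}
\sum_{t\in\{0,1\}^k}(-1)^{\parity(t)}P^\epsilon_j(t)=0 .
\end{equation}
This is the cancellation behind Prouhet's construction of equal power sums~\cite{prouhet}.

For \emph{any} $\xi\in\{0,1\}^J$, let $G_\xi$ be the disjoint union of the graphs $C_{j,t}^{\,\xi_j\oplus\parity(t)}$. It need not realize $\dd^0$. For connected $F$ with at most $r$ nodes, flipping $\xi_j$ changes $\hom(F,G_\xi)$ by
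\[
\pm\sum_t(-1)^{\parity(t)}\big(P_j^1(t)-P_j^0(t)\big),
\]
which vanishes by~\eqref{eq:prouhet}. So $\hom(F,G_\xi)$ does not depend on $\xi$. The same follows for disconnected $F$ by multiplying over components. It follows for $\inj(F,G_\xi)$ by M\"obius inversion over the quotients of $F$, and then for $\inj(F,G_\xi^+)$ by~\eqref{eq:expand}. By (P1) and (P4), every packing graph is isomorphic to some $G_\xi$.

\emph{The count $h$ and property 3.}
Compute $h\doteq\#H(G_\xi^+)$ for $\xi=0$ by exhaustive search, and test whether
\begin{equation}\label{eq:test}
0\le\aut(H)\,h-A-W\kappa b^*\le W .
\end{equation}
Every packing graph $G$ has $\#H(G^+)=h$ and $\bfc(G)=b^*$. If~\eqref{eq:test} fails, then by Lemma~\ref{lem:pad} there is no packing, so $\Sat(\varphi)=\emptyset$. In that case we output an unattainably large count instead, and the theorem holds with $\G=\emptyset$.

Suppose that~\eqref{eq:test} holds. If $G$ realizes $\dd^0$ and $\#H(G^+)=h$, then Lemma~\ref{lem:pad} gives $|\kappa(\bfc(G)-b^*)|\le1$. So $\bfc(G)=b^*$, and $G$ is a packing graph by Lemma~\ref{lem:core}. We conclude that
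\[
\G=\{G^+: G\text{ is a packing graph}\},
\]
and property~3 follows.

\emph{Property 1.}
Let $\G_x$ consist of the graphs whose packing has state vector $y(x)$. They are isomorphic to each other. Conversely, an isomorphism between two members of $\G$ preserves the set of added nodes, since these are the only nodes adjacent to a whole side. It fixes each anchor, whose degree is unique among right nodes. It therefore preserves the token sizes in each bin, and hence the state vector. So the sets $\G_x$ are the isomorphism classes.

The packings with a given state vector differ by permutations of tokens of equal size, and no bin holds two tokens of equal size. Their number is thus $\prod_s\nu_s!$, where $\nu_s$ is the number of tokens of size $s$. Each packing has $|L|!/(\prod_jK_j!\prod_is_i!)$ packing graphs. Neither number depends on $x$. The remaining claims follow from (P2), because a token of size $s$ and a port have $p_L+s$ common neighbors if the token is in that bin, and $p_L$ otherwise.

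\emph{Property 2.}
Set $\Lambda\doteq3Sw$. Any two graphs in $\G_x$ are related by transpositions of nodes of $L$ and of tokens of equal size. These are swaps of size at most $6$ and less than $3S$, respectively, so of size at most $\Lambda$.

Let $G\in\G_x$, and suppose that $f$ bins have different states in $y(x)$ and $y(x')$. The $3f$ tokens in these bins must all change bins. Each of their more than $S$ loaded nodes then changes its neighborhood, and so loses an edge. Thus $\dist(G,G')\ge3Sf$ for every $G'\in\G_{x'}$.

For the upper bound, leave the other bins untouched. Both state vectors use up all tokens, so the tokens of the $f$ bins can be redistributed among these bins according to $y(x')$. Each of these bins has fewer than $4S$ loaded nodes, which keep their ports and change only their token. This gives $G'\in\G_{x'}$ with $\dist(G,G')\le4Sf$. Property~2 now follows from (P3).

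\emph{Property 4.}
Assume that a packing exists. The numbers $L_0\doteq|L|/\lambda$ and $|R|$ do not depend on $\lambda$. Let $G$ be a realization of $\dd^0$ with $\delta=b^*-\bfc(G)\ge1$, and let $i\ge1$ be the least number of left neighborhoods in which $G$ differs from a packing graph. Then $i\le L_0\delta/\lambda$. This follows from Lemma~\ref{lem:core} if $\delta<\lambda^2$, and from $i\le|L|$ otherwise.

Let $\zeta\doteq\max(z,1/z)^{1/\aut(H)}>1$. The numbers $\log z$ and $\kappa$ have the same sign, so Lemma~\ref{lem:pad} gives
\[
z^{\#H(G^+)-h}\le\zeta^{-W(4\delta-1)}\le\zeta^{-\delta}\le\zeta^{-\lambda i/L_0}.
\]
At most $(|L||R|^3)^i$ realizations differ from a given packing graph in $i$ left neighborhoods. Hence, for $\pi\doteq\pi_{H,\dd,z}$,
\[
\frac{1-\pi(\G)}{\pi(\G)}\le\sum_{i\ge1}\rho^i,\qquad\rho\doteq\lambda L_0|R|^3\zeta^{-\lambda/L_0}.
\]
Put $Y\doteq L_0|R||\varphi|$ and $\lambda\doteq CY^2$. For a large enough constant $C=C(H,z)$, we have $\rho\le CY^5\zeta^{-CY}\le2^{-|\varphi|-1}$, so $1-\pi(\G)\le2^{-|\varphi|}$. Conditioned on $\G$, the distribution $\pi$ is uniform, and property~4 follows.
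\end{proof}

\section{Packing Instance Generator}\label{app:gen}

We prove Lemma~\ref{lem:gen} by turning $\varphi$ into three successive systems of equations in $0$--$1$ variables, and the last system into a packing instance. A \emph{literal} is a variable $v$ or its complement $\bar v=1-v$. Every equation says that a sum of $\nu$ literals equals an integer $\beta\in[0,\nu]$.

\emph{The circuit.}
We may assume that $\varphi$ consists of binary AND gates and NOT gates, and we represent the latter by complementing literals. The first system has a variable for each input. For each AND gate, with input literals $a$ and $a'$, it has two variables $g,g'$ and the equation
\[
a+a'+\bar g+\bar g+\bar g'=3 .
\]
This says that $a+a'=2g+g'$, so $g$ is the value of the gate and $g'$ is uniquely determined. One more equation sets the output literal to $1$. Finally, for each input $v$ we add $w_0$ copies of the trivial equation $v+\bar v=1$, with $w_0$ chosen below. The solutions are in bijection with $\Sat(\varphi)$.

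\emph{The copies.}
The second system has a variable $v_t$ for each variable $v$ and each $t\in\{0,1\}^k$. For every $t$ it contains a copy of each equation above, with the right-hand side $\beta$ replaced by $\nu-\beta$ when $\parity(t)=1$. It also contains the \emph{link} $v_t+v_{t'}=1$ for each $v$ and each edge $\{t,t'\}$ of the cube. Its solutions are exactly the assignments $v_t=v\oplus\parity(t)$ that come from solutions of the first system.

For fixed $v$, all variables $v_t$ have the same number of occurrences: one for each occurrence of $v$, and one for each of the $k$ directions of the cube. We order these occurrences cyclically, in the same way for all $t$.

\emph{Three classes of equations.}
For the $i$-th occurrence of $v_t$, the third system has two variables $y^+_{v,i,t}$ and $y^-_{v,i,t}$. The equations of classes $1$ and $2$ are, respectively,
\[
y^+_{v,i,t}+y^-_{v,i,t}=1\qquad\text{and}\qquad y^-_{v,i,t}+y^+_{v,i+1,t}=1 .
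\]
They say that all $y^+_{v,i,t}$ have a common value $v_t$ and that all $y^-_{v,i,t}$ have value $\bar v_t$. Each equation of the second system gives two equations of class $3$. In the first, every occurrence of $v_t$ or $\bar v_t$ is replaced by its own variable $y^+$ or $y^-$, respectively. The second uses the variables of opposite sign, and its right-hand side is $\nu-\beta$ in place of $\beta$.

The solutions $y(x)$ are again in bijection with the $x\in\Sat(\varphi)$. Every variable now occurs exactly once in each class, uncomplemented. If there are $m$ variables, the right-hand sides in each class add up to $m/2$.

The trivial equations account for $w\doteq2^{k+2}w_0$ variables per input, each equal to that input or to its complement. The number $m_0$ of other variables does not depend on $w_0$. Choose $w_0\doteq m_0$. Then
\[
w|x-x'|\le|y(x)-y(x')|\le w|x-x'|+m_0
\]
and $m_0\le w/2$. This gives the inequalities in (P3), which are trivial for $x=x'$.

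\emph{Numbering.}
Index the variables by pairs $(j,t)$, where $j\in\{1,\dots,J\}$ stands for $(v,i,\pm)$. Every solution has $y_{j,t}=y_{j,0}\oplus\parity(t)$. Likewise, index the equations in each class by pairs $(j',t)$, where $j'\ge1$ identifies the equation up to the choice of copy. For an equation that comes from a link, $j'$ records the variable $v$, the direction of the link, and the sign, while $t$ is the endpoint with coordinate $0$ in that direction. Give a pair $(j,t)$ the number
\[
(j-1)2^k+1+\sum_{i=1}^kt_i2^{i-1}.
\]
For fixed $j$, the number of variable $(j,t)$ is affine in $t$. So are the numbers of its three equations, since for a link one simply drops one term of the sum.

\emph{Tokens and bins.}
This step adapts the reduction from three-dimensional matching to 4-partition of Garey and Johnson~\cite{garey}. Let $e_{\max}$ be the largest equation number, $Q\doteq3e_{\max}+13$, and $S\doteq Q^4$. An equation of class $c$ with number $e$, with $\nu$ variables and right-hand side $\beta$, contributes
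\[
\beta\text{ \emph{on} tokens of size }Q^4+eQ^c+\omega_c
\qquad\text{and}\qquad
\nu-\beta\text{ \emph{off} tokens of size }Q^4+eQ^c+2,
\]
where $(\omega_1,\omega_2,\omega_3)\doteq(1,1,4)$. A variable whose equations have numbers $e_1,e_2,e_3$ contributes a bin of capacity
\[
3Q^4+e_3Q^3+e_2Q^2+e_1Q+6 .
\]
The bins are listed by the numbers of their variables. The triples of a bin are the off sizes (state $0$) and the on sizes (state $1$) of its three equations. Each class has $m/2$ on tokens and $\sum_c(\omega_c-2)=0$, so total size equals total capacity.

All sizes lie in $(S,4S/3)$ and all capacities in $(3S,4S)$, so a filled bin holds exactly three tokens. Adding three sizes in base $Q$ produces no carries. The digits $e_1,e_2,e_3$ are non-zero, so the bin holds one token from each of its three equations. Their last digits add up to $6$ only as $1+1+4$ or $2+2+2$. This proves (P1).

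Consequently, in a packing, the on tokens of an equation go exactly to those of its bins that are in state $1$, and the state vector solves the third system. Conversely, every solution yields a packing in this way. Together with the preceding paragraphs, this proves (P3), (P4), and the first part of (P2). Finally, for an input $v$, the class-$1$ equation $y^+_{v,1,0}+y^-_{v,1,0}=1$ has a single on token. It lies in the bin of $y^+_{v,1,0}$ exactly when $v=1$. This completes the proof of Lemma~\ref{lem:gen}. \qed

\section{Swap Sizes, $p$-Values, and Double Stars}\label{app:cons}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Membership in an ensemble and the distance between two graphs can be computed in polynomial time. By Savitch's theorem, one can therefore test $q^*_\G\le q$ in polynomial space.

For the lower bounds, we embed an exponentially large graph in an ensemble. Let $\Theta$ be a graph on $\{0,1\}^n$ whose adjacency relation is given by a circuit, and let $g\ge3$. For a vertex $a$, let $\hat a$ be the string that repeats each bit of $a$ exactly $g$ times. Let $\varphi$ accept the strings $(X,Y,1^u0^{g-u})$, with $X,Y\in\{0,1\}^{ng}$, of the following three kinds:
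\begin{itemize}
\item $u=0$, $X=\hat a$, and $Y$ is arbitrary, with \emph{support} $\{a\}$;
\item $u=g$, $Y=\hat b$, and $X$ is arbitrary, with support $\{b\}$;
\item $0<u<g$, $X=\hat a$, and $Y=\hat b$, where $a$ and $b$ are equal or adjacent, with support $\{a,b\}$.
\end{itemize}
Let $\G$ and $\Lambda$ be given by Theorem~\ref{thm:main}. The all-zero string is accepted, so we can compute an observed network in $\G$.

Two solutions at Hamming distance less than $g$ both have $u<g$ or both have $u>0$. They then have the same $X$ or the same $Y$, respectively, so their supports intersect. By property~2, a swap of size less than $g\Lambda$ can only join classes whose supports intersect. Each support lies in one component of $\Theta$. Hence $q^*_\G\ge g\Lambda$ if $\Theta$ is disconnected.

Next, if $a$ and $b$ are equal or adjacent, single bit flips inside $\Sat(\varphi)$ lead along
\[
(\hat a,\hat b,0^g)\to(\hat a,\hat b,1^g)\to(\hat b,\hat b,1^g)\to(\hat b,\hat b,0^g).
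\]
They also connect all solutions with $u=0$ and a given $X$, and all those with $u=g$ and a given $Y$. If $\Theta$ is connected, single flips thus connect $\Sat(\varphi)$, and property~2 gives $q^*_\G\le2\Lambda$.

For statement~1, we use the theorem of Gopalan, Kolaitis, Maneva, and Papadimitriou~\cite[Thm.~2.8]{gopalan}: it is PSPACE-complete to decide whether every two solutions of a 3-CNF formula $\psi$ are joined by single bit flips through solutions. Given $\psi$ on $n$ variables, let $\Theta$ join solutions at Hamming distance one, and join each non-solution $a$, read as an integer, to $a+1$ modulo $2^n$. The non-solutions form paths that each hang from a single solution, or one cycle if there is no solution. So $\Theta$ is connected exactly when the answer for $\psi$ is yes. Take $g=|\psi|$. Then $N\le g^{O(1)}$, so $N^{2c}<g/2$ for a suitable $c>0$ and all large $g$. Either a test of $q^*_\G\le2\Lambda$ or an approximation within a factor $N^c$ decides the instance.

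For statement~2, let $\Theta$ be the path $0,1,\dots,2^n-1$ and let $g=n$. Decreasing $c$ if necessary, we have $N^c<n/2$ for large $n$, so $N^cq^*_\G<g\Lambda$. Each step of the chain then changes the least element of the support by at most one. Start the chain from a state with support $\{0\}$ and from a state with support $\{2^n-1\}$. After fewer than $2^{n-1}$ steps, the two distributions are still concentrated on disjoint sets. One of them is therefore at total variation distance at least $1/2$ from any given target distribution. The mixing time is at least $2^{n-1}\ge2^{N^c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pvalue}]
Given a circuit $\psi$, let $\varphi$ have inputs $(x_0,x,x')$, where $x'$ has $|\psi|$ bits. It accepts $(1,0,0)$, and all $(0,x,x')$ with $x\in\Sat(\psi)$. Apply Theorem~\ref{thm:main}, take the observed network from the class of $(1,0,0)$, and take the two nodes named for the input $x_0$. By property~1,
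\[
p=\frac{1}{1+2^{|\psi|}\,|\Sat(\psi)|}.
\]
This equals $1$ if $\psi$ is unsatisfiable, and is below $2^{-|\psi|}$ otherwise. Since $N\le|\psi|^{O(1)}$, the first claim follows.

If $\psi$ is satisfiable, a sampler with error at most $1-\varepsilon$ returns a member of $\G$ with $x_0=0$ with probability at least $\varepsilon-2^{-|\psi|}$. From it we can read off and verify a satisfying assignment of $\psi$. For fixed $\varepsilon>0$, this puts circuit satisfiability in RP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Suppose that $H$ is not a double star. Non-emptiness of $\G_H(\dd,h)$ is in NP, and it is NP-hard by property~1 of Theorem~\ref{thm:main}. Since $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$, statement~2 fails. The sequences $\dd$ that we construct are always realizable. By properties~1 and~4, a sampler for $\pi_{H,\dd,z}$ with error $1/4$ yields a satisfying assignment of any satisfiable $\varphi$ with probability at least $3/4-2^{-|\varphi|}$. So statement~3 fails for each fixed weight allowed in Theorem~\ref{thm:main}.

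Suppose now that $H$ is a double star. If it is not a star, it has a unique edge that meets all others. Let the left and right endpoints of this edge have $\alpha$ and $\beta$ further neighbors. After discarding nodes of degree zero, every realization $G$ of $\dd$ satisfies
\[
\#H(G)=\sum_{(u,a)\in E}w_{ua},\qquad w_{ua}\doteq\binom{d_u-1}{\alpha}\binom{d_a-1}{\beta}.
\]
These integers depend only on $\dd$ and are polynomially bounded. If $H$ is a star, its count is determined by $\dd$, and the same formula holds with $w_{ua}=0$ up to a known additive constant.

We use Tutte's gadget~\cite{tutte}, much as Ref.~\cite{czabarka} does for other linear constraints on realizations. Create $d_v$ copies of each node $v$. For each pair $(u,a)\in L\times R$, create two adjacent nodes. Join the first to all copies of $u$ by edges of cost $w_{ua}$, and the second to all copies of $a$. All edges other than those at the copies of left nodes have cost $0$. The resulting graph is bipartite. In a perfect matching, the pairs $(u,a)$ whose two nodes are not matched to each other form a realization of $\dd$. Each realization arises from exactly $\prod_vd_v!$ perfect matchings, all of cost $\sum_{(u,a)\in E}w_{ua}$.

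For polynomially bounded integer costs, the existence of a perfect matching of prescribed cost can be decided in randomized polynomial time~\cite{mvv}. This gives statement~2. For non-negative rational edge weights, a bipartite perfect matching can be sampled with probability proportional to the product of its weights, within total variation distance $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$~\cite{jsv}. Giving an edge of cost $w$ the weight $z^w$, which has polynomial bit length, yields statement~3.
\end{proof}

\end{document}
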